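\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\floatstyle{boxed}
\newfloat{algo}{thp}{loa}
\floatname{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
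\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\eps}{\epsilon}
\newcommand{\eorc}{\epsilon_{\mathrm{orc}}}
\newcommand{\erot}{\epsilon_{\mathrm{rot}}}
\newcommand{\eiso}{\epsilon_{\mathrm{iso}}}
\newcommand{\se}{\mathrm{se}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\cof}{cof}

\title{\bf\Large Minimax Forecasting for Dynamic Random Dot Product Graphs\\ with Slow and Fast Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic random dot product graphs let each node move through a latent space at its own speed. We ask how accurately the tie between two nodes can be forecast when the rest of the network moves at least as fast as they do. We assume independent Bernoulli edges and well-conditioned H\"older trajectories in a fixed dimension $d\ge2$, and we allow any density down to a constant number of edges per snapshot. Outside a constant-factor window around one threshold, we determine the minimax risk up to constants. Above the threshold, the risk is the largest of an extrapolation error, an oracle rate, and a new term caused by unobserved rotations of the latent space. For Lipschitz trajectories, this term can lower the exponent from $1/3$ to $2/7$. Below the threshold, it is rate-optimal to discard all edges except the pair's own. Given the model's scale parameters, a forecast based on a vanishing determinant attains the rate above the threshold. With undersmoothing, a short horizon, and a positivity condition, it yields asymptotically exact confidence intervals. Lastly, we characterize adaptation to unknown speeds above the threshold, up to a logarithmic factor, and show that it can carry a polynomial cost for every method.
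\end{abstract}

\noindent{\it Keywords:} Adaptive Estimation; Dynamic Networks; Forecasting; Latent Space Network Models; Minimax Rates.

\section{Introduction}

Relational data often arrive as a time series of networks, and the question of interest often concerns one relationship. An analyst of international conflicts, for instance, wants the probability that two given nations will clash next week. The history of that pair may contain very few events. A network model is useful for this task only if the pair's ties to everyone else can make up for the shortage.

Dynamic latent space models offer a way to use those ties (Sarkar and Moore, 2005; Sewell and Chen, 2015). In a dynamic random dot product graph (RDPG), each of $n$ nodes follows a trajectory in $\R^d$ over $m$ time points, and edge probabilities are inner products of the current positions. Sanna Passino et al.\ (2021) built point forecasts from spectral embeddings of such networks. Our starting point is the generalized Bayes dynamic adjacency spectral embedding (GB-DASE) of Loyal (2025). It gives every node a random walk prior with its own variance, and it reports forecasts with credible intervals for individual pairs. The design reflects two natural hopes: pooling over time should overcome sparsity, and a stable node should benefit from its stability even when others are volatile.

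The available theory does not address these hopes for forecasts. The contraction theorem of Loyal (2025) concerns in-sample Frobenius error, assumes $m=O(\log n)$, and has a rate set by the fastest node. Zhao et al.\ (2024) obtained minimax rates, up to a logarithm, for the average in-sample error in dense networks. Pensky (2019) and MacDonald et al.\ (2025) also studied averaged errors. Modell et al.\ (2023) proved node-wise bounds when the networks stay near a fixed subspace and each node has at least of order $\log^3n$ events per time bin. Lee et al.\ (2026) proved row-wise bounds for time-varying graphons with one common smoothness. To our knowledge, the minimax rate for forecasting an edge probability in a dynamic RDPG has not been determined even when all nodes are equally smooth.

We take up three questions. (1) How well can the tie between two slow nodes be forecast when the remaining nodes, which we call the \emph{crowd}, may be faster? (2) Can the forecast be given a valid interval? (3) Can the speeds be learned from the data at no cost? We work with independent Bernoulli edges, well-conditioned H\"older trajectories, a fixed $d\ge2$, and a sparsity factor of at least $n^{-2}$. There is no upper limit on $m$.

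Our main result, Theorem~\ref{thm:rate}, answers the first question in terms of the number of edges a crowd node forms before it moves appreciably. If this number exceeds a large constant, the network helps, but not always as much as it would if the crowd's positions were known. The obstacle is the rotation invariance of the RDPG. This invariance is known to hinder the recovery of trajectories (Dalla Riva, 2026). It appears harmless for edge probabilities, which rotations do not change. We show that it nevertheless changes their minimax rate. If the number is below a small constant, the crowd does not improve the worst-case rate at all. Across the constant-factor window between these cases, which we leave open, the risk can jump by a power of $n$.

The upper bound comes from a new forecast that never needs consistent estimates of the crowd's positions. Theorem~\ref{thm:clt} shows that an undersmoothed version is asymptotically normal with an estimable variance, for short horizons and under a positivity condition. Theorem~\ref{thm:adapt} answers the third question negatively. Above the threshold, it identifies the accuracies that one forecast can attain simultaneously over several speeds, up to a logarithm. Its lower bound applies to all methods, including those with node-specific variance priors.

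Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:method} constructs the forecast, and Section~\ref{sec:theory} states the results and relates them to earlier work. Section~\ref{sec:disc} discusses what remains open. All proofs appear in the supplementary material that follows the references.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma_j(\cdot)$ for the $j$-th largest singular value, and $a\wedge b=\min(a,b)$. The parameters $d\ge2$, $0<\alpha\le\beta$, and $\kappa>0$ introduced below are fixed, and $r=\lceil\beta\rceil$. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $(d,\alpha,\beta,\kappa)$. Powers of two are $1,2,4,\dots$. For $s>0$, $j_s=\lceil s\rceil-1$, and a function $f$ on $\R$, the H\"older norm is
\[
\|f\|_{s}=\max\Big\{\max_{0\le j\le j_s}\sup_z\|f^{(j)}(z)\|,\ \sup_{z\ne z'}\frac{\|f^{(j_s)}(z)-f^{(j_s)}(z')\|}{|z-z'|^{s-j_s}}\Big\}.
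\]

\subsection{Background and Motivation}\label{sec:background}

We observe symmetric adjacency matrices $\bY_1,\dots,\bY_m$ with zero diagonals and
\begin{equation}\label{eq:model}
Y_{ij,t}\overset{\text{ind.}}{\sim}\operatorname{Bernoulli}(\rho\,\bx_{it}^\top\bx_{jt})\qquad(1\le i<j\le n,\ 1\le t\le m).
\end{equation}
The latent positions are nonrandom points of $\mathcal X=\{\bx\in[0,\infty)^d:\|\bx\|\le1\}$, and they form the rows of $\bX_t\in\R^{n\times d}$. The expected degree in one snapshot is at most
\[
\nu=n\rho .
\]
Label the pair of interest as nodes $1$ and $2$, and put $\theta_t=\bx_{1t}^\top\bx_{2t}$. The target is $\theta_{m+k}$, the pair's edge probability $k$ steps ahead in units of $\rho$. A \emph{forecast} is any function of $\bY_{1:m}$, possibly randomized.

Let $\cH(s,u)$ be the set of trajectories $\bx_t=f(t/u)$ with $\|f\|_s\le1$. Here $s$ is the smoothness and $u$ is the time scale. Membership in $\cH(1,u)$ means that $\|\bx_t\|\le1$ and $\|\bx_t-\bx_{t-1}\|\le1/u$, which is the node-wise condition used by Zhao et al.\ (2024) and Loyal (2025). The case $s=2$ bounds second differences and corresponds to Loyal's second-order random walk. Our parameter space $\cP(T,\tau)$ consists of all $\bX_{1:(m+k)}$ with rows in $\mathcal X$ such that
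\begin{itemize}
\item the trajectories of nodes $1$ and $2$ lie in $\cH(\beta,T)$;
\item the trajectories of nodes $3,\dots,n$ lie in $\cH(\alpha,\tau)$;
\item $\sigma_d(\bX_t)^2\ge\kappa n$ for every $t$.
\end{itemize}
This space grows as $T$ or $\tau$ decreases. Taking $\alpha=\beta$ and $\tau=T$ gives the usual model with equally smooth nodes. Throughout, we assume
\begin{equation}\label{eq:standing}
n\ge n_0,\qquad n^{-2}\le\rho\le1,\qquad 1\le\tau\le T\le m,\qquad k\ge1,
\end{equation}
where $n_0$ is a large constant.

If the crowd's positions were known, each snapshot would give unbiased estimates of $\bx_{1t}$ and $\bx_{2t}$ with variance of order $1/\nu$. We could then smooth at the pair's own time scale. To see what goes wrong otherwise, let the pair stand still while the crowd wobbles through a common, rapidly changing random angle of size $\sqrt\eps$. Ties within the crowd are unaffected. Ties between the pair and the crowd are weakened on average by the mean cosine of the angle, a relative loss of order $\eps$. Averaged over time, the data suggest that the crowd stood still and the pair moved toward the origin. These two explanations disagree about $\theta_t$ by order $\eps$. To separate them, one must use ties that the pair forms at nearly the same time.

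\section{Determinantal Forecasts for Dynamic RDPGs}\label{sec:method}

\subsection{An Exact Estimating Equation}

Let $\bu_0,\bv_0\in\R^n$ be the indicator vectors of nodes $1$ and $2$. Let $\bu_1,\dots,\bu_d,\bv_1,\dots,\bv_d$ be fixed vectors supported on $2d$ disjoint parts of the crowd. We call them \emph{instruments}. Compress each snapshot to the $(d+1)\times(d+1)$ matrix
\begin{equation}\label{eq:M}
\bM_t[a,b]=\rho^{-1}\bu_a^\top\bY_t\bv_b\qquad(0\le a,b\le d).
\end{equation}
Its mean has rank at most $d$, and the $[0,0]$ entry of the mean is $\theta_t$. Its entries involve disjoint sets of edges, so they are independent. Therefore
\begin{equation}\label{eq:exact}
\E\det\bM_t=\det\E\bM_t=0 .
\end{equation}
This is a linear equation for $\theta_t$. It holds wherever the crowd is and however sparse the snapshot may be. Vanishing minors and instruments are classical tools in factor analysis (Madansky, 1964), and Kir\'aly and Theran (2013) used determinantal relations for entrywise matrix completion. Here their role is to remove the crowd's positions from the estimating equation.

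Poor instruments cannot bias (\ref{eq:exact}). They can only make the coefficient of $\theta_t$ small or give it the wrong sign. Hence it suffices to know the column space of $\bX_t$ to a small \emph{constant} accuracy, and a constant number of edges per node is enough for that.

\subsection{Forecasting Future Edges}

Algorithm~\ref{alg} uses three time lengths. Instruments are learned on \emph{blocks} of length $w$, the smallest power of two with $\Lambda:=\nu w\ge\Lambda_0$, where $\Lambda_0$ is a large constant. The matrices $\bM_t$ are smoothed on \emph{bins} of length $\delta\le w$. The estimating equations are then pooled over a \emph{window} of length $h$. We call $(h,\delta)$ \emph{admissible} if both are powers of two, $\delta\le w$, and $\max(k,C_1w)\le h\le T$, where $C_1$ is another large constant.

\begin{algo}
Split the window $\{m-h+1,\dots,m\}$ into consecutive blocks of length $w$, and each block into consecutive bins of length $\delta$.
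\begin{enumerate}
\item For each block, with fresh randomness:
\begin{enumerate}
\item Independently give each node $j\ge3$ the label $0$ with probability $1/2$, and each label $1,\dots,2d$ with probability $1/(4d)$. Let $S$ be the nodes labeled $0$, and $S'$ the rest of the crowd.
\item Join $i\in S'$ to $j\in S$ if $Y_{ij,t}=1$ for some $t$ in the block. Delete the edges at all vertices whose degree in this graph exceeds $2\Lambda$. Let $\bA$ be the $n\times n$ matrix equal to the resulting adjacency matrix on $S'\times S$ and to zero elsewhere.
\item Let $\bU$ hold the $d$ leading left singular vectors of $\bA$. Clip its entries to $[-2/\sqrt{\kappa n},2/\sqrt{\kappa n}]$ to obtain $\tilde\bU$.
\item For $1\le a\le d$, obtain $\bu_a$ and $\bv_a$ by restricting column $a$ of $\tilde\bU/\sqrt n$ to the nodes labeled $a$ and $d+a$, respectively. Form $\bM_t$ by (\ref{eq:M}) for $t$ in the block.
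\end{enumerate}
\item In each bin, replace every entry of $t\mapsto\bM_t$ by its least-squares fit by a polynomial of degree less than $r$. Call the fitted matrices $\hat\bM_t$. Let $D_t$ be the determinant of the submatrix with indices $1,\dots,d$, and set $N_t=\hat\bM_t[0,0]D_t-\det\hat\bM_t$.
\item Let $\bphi_t=(1,z,\dots,z^{r-1})^\top$ with $z=(t-m)/h$. For a bin $I$, let $\bpsi_I=\bphi_{\max I}$. Compute
\[
\hat\bJ=\frac1h\sum_I\bpsi_I\sum_{t\in I}D_t\bphi_t^\top,\qquad
\hat\bp=\hat\bJ^{-1}\frac1h\sum_I\bpsi_I\sum_{t\in I}N_t,\qquad
\tilde\theta=\bphi_{m+k}^\top\hat\bp,
\]
with $\hat\bJ^{-1}$ read as zero if $\hat\bJ$ is singular. Return $\tilde\theta$ clipped to $[0,1]$, denoted $\hat\theta$.
\end{enumerate}
\caption{The determinantal forecast of $\theta_{m+k}$.}\label{alg}
\end{algo}

We will bound the bias and the variance by constant multiples of
\begin{equation}\label{eq:BV}
B=\Big(\frac hT\Big)^\beta+1\{\delta>1\}\Big(\frac\delta\tau\Big)^{2\alpha},\qquad
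V=\frac1{\nu h}+\frac1{\nu^2h\delta}.
\end{equation}
The crowd's speed enters through $\delta$ and not through $h$. The window can therefore be far longer than the time over which the crowd completely rearranges itself. The second term of $V$ is the cost of waiting for nodes $1$ and $2$ to form ties in the same bin. For a target accuracy $\eps$, we take
\begin{equation}\label{eq:tuning}
\begin{aligned}
h&=\text{the smallest power of two that is at least }C_1T\eps^{1/\beta},\\
\delta&=\text{the largest power of two that is at most }w\wedge\max\{1,\tau\eps^{1/(2\alpha)}\}.
\end{aligned}
\end{equation}

\subsection{Standard Errors and Computation}

We quantify uncertainty with the sandwich formula
\[
\widehat\se^{\,2}=\sum_I\Big\{\frac1h\,\bphi_{m+k}^\top\hat\bJ^{-1}\bpsi_I\sum_{t\in I}(N_t-D_t\bphi_t^\top\hat\bp)\Big\}^2 .
\]
If the window contains $E$ edges, the algorithm computes rank-$d$ singular value decompositions of sparse matrices with at most $E$ nonzero entries in total. Everything else takes $O(E+nh/w+h)$ operations, which is $O(n^2\rho h)$ in expectation.

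\section{Theoretical Guarantees}\label{sec:theory}

\subsection{The Minimax Rate}

Define the minimax risk
\[
\mathcal R(T,\tau)=\inf_{\hat\theta}\sup_{\cP(T,\tau)}\{\E(\hat\theta-\theta_{m+k})^2\}^{1/2},
\]
and the \emph{oracle}, \emph{isolated-pair}, and \emph{rotation} rates
\begin{gather*}
\eorc=(\nu T)^{-\frac{\beta}{2\beta+1}},\qquad \eiso=(\rho T)^{-\frac{\beta}{2\beta+1}},\\
\erot=\min\Big\{(\nu^2T\tau)^{-\frac1{2+1/\beta+1/(2\alpha)}},\ (\nu^2T)^{-\frac{\beta}{2\beta+1}}\Big\}.
\end{gather*}
The first two are the usual regression rates at noise variances $1/\nu$ and $1/\rho$. Put
\[
\eps(T,\tau)=1\wedge\max\{(k/T)^\beta,\ \eorc,\ \erot\}.
\]

\begin{theorem}\label{thm:rate}
Fix $d\ge2$, $0<\alpha\le\beta$, and $0<\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $(d,\alpha)$. There are constants $n_0$ and $C_0$ such that the following hold under (\ref{eq:model}) and (\ref{eq:standing}).
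\begin{enumerate}
\item[(a)] If $\nu\tau\ge C_0$, then $\mathcal R(T,\tau)\asymp\eps(T,\tau)$. When $\eps(T,\tau)$ is below a small constant, Algorithm~\ref{alg} attains this rate with the tuning (\ref{eq:tuning}) at $\eps=\eps(T,\tau)$.
\item[(b)] If $\nu\tau\le1/6$, then $\mathcal R(T,\tau)\asymp1\wedge\max\{(k/T)^\beta,\eiso\}$. This rate is attained using $Y_{12,1},\dots,Y_{12,m}$ alone.
\end{enumerate}
\end{theorem}

The rates contain no logarithmic factors, and only the lower bounds use $\kappa\le\kappa_0$. The upper bound also tolerates a known set of $\kappa n/2$ crowd nodes with arbitrary trajectories. Erasing their edges moves them to the origin, which at most halves $\kappa$.

For an example, take Lipschitz trajectories ($\alpha=\beta=1$), $k=1$, $\rho=n^{-3/2}$, and $T=n^{3/2}$. Each snapshot has of order $\sqrt n$ edges, so almost all nodes are isolated in it. Varying only the speed of the \emph{other} nodes gives
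\begin{equation}\label{eq:example}
\mathcal R(T,\tau)\asymp
\begin{cases}
n^{-1/3}, & n^{2/3}\le\tau\le T,\\
(\tau\sqrt n)^{-2/7}, & C_0\sqrt n\le\tau\le n^{2/3},\\
1, & 1\le\tau\le\sqrt n/6 .
\end{cases}
\end{equation}
In the first range, the pair is forecast at its oracle rate although the crowd may be $n^{5/6}$ times faster. In the second, rotations set the rate. At $\tau=C_0\sqrt n$, a crowd node can move a constant distance while forming a bounded expected number of edges, and yet the error is only $n^{-2/7}$. A further constant-factor increase in the crowd's speed makes uniformly consistent forecasting impossible.

When $T=\tau=m$, the first expression in $\erot$ equals $(\nu m)^{-1/\{1+1/(2\beta)+1/(4\alpha)\}}$. Kennedy et al.\ (2024) found the same exponent for heterogeneous treatment effects with one covariate, building on the theory of quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2009). From that work we borrow the use of two resolutions and of a localized mixture lower bound. The rotation mechanism and the reduction (\ref{eq:exact}) are what bring this phenomenon into the network problem. The threshold $\nu\tau\asymp1$ is akin to those for community detection in dynamic block models (Ghasemian et al., 2016; Keriven and Vaiter, 2022). Our proof of part (b) uses information percolation, in the spirit of Abbe and Boix-Adser\`a (2020) and Polyanskiy and Wu (2020).

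\subsection{Forecast Intervals}

The next result covers both the range where $\eorc$ dominates and the range where $\erot$ does.

\begin{theorem}\label{thm:clt}
Consider any sequence of problems satisfying (\ref{eq:model}), (\ref{eq:standing}), $\nu\tau\ge C_0$, and $\rho\le1/2$, with latent positions in $\cP(T,\tau)$. Suppose that $\bx_{it}^\top\bx_{jt}\ge\kappa$ for $i\in\{1,2\}$, $j\ge3$, and $t\le m$. If $(h,\delta)$ is admissible, $h/\delta\to\infty$, $V\to0$, and $B^2/V\to0$, then
\[
\frac{\tilde\theta-\theta_{m+k}}{\widehat\se}\ \overset{d}{\longrightarrow}\ N(0,1)
\qquad\text{and}\qquad\widehat\se=O_P(\sqrt V).
\]
If $\eps(T,\tau)\to0$ and $(k/T)^\beta=o\{\eps(T,\tau)\}$, then for every sequence $g\to\infty$ there is eventually such a choice of $(h,\delta)$ with $\widehat\se=O_P\{g\,\eps(T,\tau)\}$.
\end{theorem}

Thus $\rho(\tilde\theta\pm z_{1-\gamma/2}\widehat\se)$, with $z_{1-\gamma/2}$ a standard normal quantile, covers the future edge probability with limiting probability $1-\gamma$. In units of $\rho$, its length exceeds the minimax error by an arbitrarily slowly growing factor. The condition on $k$ says that sampling error dominates the pair's unforeseeable future motion.

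\subsection{The Limits of Adaptation}

Fix $n,m,\rho,k$, and let $\cS$ be a finite set of candidate time scales $(T,\tau)$. Call a positive function $g$ on $\cS$ \emph{attainable} if a single forecast satisfies
\[
\sup_{\cP(T,\tau)}\PP\{|\hat\theta-\theta_{m+k}|>g(T,\tau)\}\le1/4\qquad\text{for every }(T,\tau)\in\cS .
\]

\begin{theorem}\label{thm:adapt}
Suppose that every $(T,\tau)\in\cS$ satisfies the conditions of Theorem~\ref{thm:rate}(a). For $g:\cS\to(0,1]$ and $b>0$, consider the condition
\begin{equation}\label{eq:pairwise}
\max\{g(T,\tau),g(T',\tau')\}\ge b\,\eps(T\wedge T',\tau\wedge\tau')\quad\text{for all }(T,\tau),(T',\tau')\in\cS .
\end{equation}
There are constants $c,C$, not depending on $\cS$, such that:
\begin{enumerate}
\item[(a)] if $g$ is attainable, then (\ref{eq:pairwise}) holds with $b=c$;
\item[(b)] if (\ref{eq:pairwise}) holds with $b=1$, then $Cg\log(e/g)$ is attainable.
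\end{enumerate}
\end{theorem}

In words, not knowing whether the pair or the crowd is moving is as costly as knowing that both are. Part (b) shows that $T$ can be learned at a logarithmic cost when $\tau$ is given, and vice versa. Part (a) shows that learning both can cost much more. Return to example (\ref{eq:example}) with $m\ge n^{5/3}$, and consider
\[
\cP(n^{3/2},n^{3/2})\qquad\text{and}\qquad\cP(n^{5/3},C_0\sqrt n).
\]
Each has minimax risk of order $n^{-1/3}$. Yet on one of them, every forecast errs by order $n^{-2/7}$ or more with probability above $1/4$. No prior on node-specific variances, including the half-Cauchy prior of GB-DASE, can avoid this loss.

\section{Discussion}\label{sec:disc}

We have determined when a stable pair in a dynamic RDPG benefits from its stability. The answer depends on the speed of the other nodes, first through unobserved rotations and then through an abrupt loss of their information. The determinantal forecast attains the optimal rate above that threshold and supports valid intervals.

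Several questions remain. We do not locate the transition inside $1/6<\nu\tau<C_0$, and we do not treat $d=1$, where there are no continuous rotations. We give the two focal nodes a common time scale. If theirs differ, the upper bound holds with the smaller one but need not be sharp. Algorithm~\ref{alg} takes $d$, $\rho$, and $\kappa$ as known, its constants are not optimized, and we have not studied it numerically. Finally, Theorem~\ref{thm:adapt} limits what GB-DASE can achieve without identifying what it does achieve. It would be valuable to know which accuracies its priors select.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability}, 30.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50.
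\item Dalla Riva, G. V. (2026). Random dot product graphs as dynamical systems: limitations and opportunities. arXiv:2603.05703.
\item Ghasemian, A., Zhang, P., Clauset, A., Moore, C., and Peel, L. (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. \emph{Physical Review X}, 6.
\item Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics}, 6.
\item Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics}, 52.
\item Keriven, N. and Vaiter, S. (2022). Sparse and smooth: improved guarantees for spectral clustering in the dynamic stochastic block model. \emph{Electronic Journal of Statistics}, 16.
\item Kir\'aly, F. J. and Theran, L. (2013). Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.
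\item Le, C. M., Levina, E., and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures \& Algorithms}, 51.
\item Lee, J., Li, T., and Rothman, A. J. (2026). Nonparametric estimation of time-varying network connections by multi-stage smoothing. arXiv:2605.06862.
\item Loyal, J. D. (2025). Generalized Bayesian inference for dynamic random dot product graphs. arXiv:2509.19748.
\item MacDonald, P. W., Levina, E., and Zhu, J. (2025). Latent process models for functional network data. arXiv:2210.07491.
\item Madansky, A. (1964). Instrumental variables in factor analysis. \emph{Psychometrika}, 29.
\item Modell, A., Gallagher, I., Ceccherini, E., Whiteley, N., and Rubin-Delanchy, P. (2023). Intensity profile projection: a framework for continuous-time representation learning for dynamic networks. \emph{Advances in Neural Information Processing Systems}, 36.
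\item Pensky, M. (2019). Dynamic network models and graphon estimation. \emph{Annals of Statistics}, 47.
\item Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning}, 2.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3.
\item Sanna Passino, F., Bertiger, A. S., Neil, J. C., and Heard, N. A. (2021). Link prediction in dynamic networks using random dot product graphs. \emph{Data Mining and Knowledge Discovery}, 35.
\item Sarkar, P. and Moore, A. W. (2005). Dynamic social network analysis using latent space models. \emph{SIGKDD Explorations}, 7.
\item Sewell, D. K. and Chen, Y. (2015). Latent space models for dynamic networks. \emph{Journal of the American Statistical Association}, 110.
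\item Zhao, P., Bhattacharya, A., Pati, D., and Mallick, B. K. (2024). Structured optimal variational inference for dynamic latent space models. \emph{Journal of Machine Learning Research}, 25.
\end{list}}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:rate}}

\subsection{Additional Notation}

Let $q=h/\delta$ be the number of bins, and let $\lambda=1/(\nu\delta)$. Then $V=(\lambda+\lambda^2)/q$, and $\lambda/n\le1$ by (\ref{eq:standing}). Within a bin, $\Pi$ denotes the orthogonal projection of sequences onto polynomials of degree less than $r$, applied entrywise to matrices. It is the identity if $\delta\le r$.

Let $\cG$ be generated by all labels and, in each block, the edge variables between $S$ and $S'$. The instruments are $\cG$-measurable. Given $\cG$, the edges entering the matrices $\bM_t$ retain their law (\ref{eq:model}). Hence the variables $\bM_t[a,b]$ are conditionally independent over all $(a,b,t)$. Write $\E_\cG$ and $\Var_\cG$ for conditional moments, and define
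\[
\bmu_t=\E_\cG\bM_t=(\bu_a^\top\bX_t\bX_t^\top\bv_b)_{0\le a,b\le d},\qquad\hat\bmu_t=(\Pi\bmu)_t .
\]
We call an entry $[a,b]$ \emph{interior} if $a,b\ge1$, and a \emph{border} entry if exactly one index is zero. Let $\omega_t$ be the determinant of the interior of $\hat\bmu_t$. By construction,
\begin{equation}\label{eq:norms}
\|\bu_a\|\le n^{-1/2},\qquad\textstyle\sum_j|u_{aj}|\le1,\qquad\max_j|u_{aj}|\le C/n\qquad(1\le a\le d),
\end{equation}
and likewise for $\bv_a$.

We use a small constant $\eta>0$. It is chosen first, then $\Lambda_0$, and then $C_0$, $C_1$, and $n_0$. The constants in terms written $O(\eta)$ do not depend on any of these choices.

\subsection{Preliminary Lemmas}

We use three elementary properties of H\"older norms. First, $\|fg\|_s\lesssim\|f\|_s\|g\|_s$ for $s\in\{\alpha,\beta\}$. Second, $\|f(u\,\cdot)\|_\alpha\le2\|f\|_\beta$ for $0<u\le1$. Third, the Taylor polynomial of degree $\lceil s\rceil-1$ at $z_0$ has error at most $\|f\|_s|z-z_0|^s$ at $z$.

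\begin{lemma}\label{lem:poly}
If $h\ge r$, the smallest eigenvalue of $h^{-1}\sum_{t=m-h+1}^m\bphi_t\bphi_t^\top$ is at least $c$. Moreover, $|\Pi_{tt'}|\le C/\delta$. If $y_t=f(t/\tau)$ on a bin, then
\[
\max_t|y_t-(\Pi y)_t|\lesssim\|f\|_\alpha\,1\{\delta>1\}(\delta/\tau)^\alpha .
\]
\end{lemma}
\begin{proof}
The Gram matrix is positive definite for each $h\ge r$. As $h\to\infty$, it converges to the positive definite Gram matrix of the monomials on $[-1,0]$. This proves the first claim. Applying it with $\delta$ in place of $h$ bounds $\Pi_{tt'}$ when $\delta\ge r$, and the bound is trivial otherwise. In particular, $\Pi$ is bounded in the maximum norm. The last claim follows by subtracting a Taylor polynomial, which $\Pi$ preserves.
\end{proof}

The only random matrix result we need is the following.

\begin{lemma}[A case of Theorem 2.1 of Le et al., 2017]\label{lem:llv}
Consider a graph on $n$ vertices with independent edges, each of probability at most $\Lambda/n$, and with expected adjacency matrix $\mathbf P$. With probability at least $1-1/n$, the following holds. If deleting the edges at some set of at most $10n/\Lambda$ vertices leaves maximum degree at most $2\Lambda$, then the remaining adjacency matrix is within $C\sqrt\Lambda$ of $\mathbf P$ in operator norm. Here $C$ is absolute.
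\end{lemma}

\subsection{Strength of the Instruments}

Call a block \emph{good} if there is a $d\times d$ matrix $\bZ$, with rows $\bZ_a$ and $\sigma_d(\bZ)\ge\sqrt\kappa/(8d)$, such that
\[
\|\bu_a^\top\bX_t-\bZ_a\|\le\eta\quad\text{and}\quad\|\bv_a^\top\bX_t-\bZ_a\|\le\eta
\]
for $1\le a\le d$ and all $t$ in the block. These events are $\cG$-measurable and independent across blocks.

\begin{lemma}\label{lem:good}
Given $\eta$, the constants $\Lambda_0,C_0,n_0$ can be chosen so that the following holds when $\nu\tau\ge C_0$. No node moves more than $\eta/2$ within a block, and each block fails to be good with probability at most $\eta\wedge(C/\Lambda)$.
\end{lemma}
\begin{proof}
Take $C_0,n_0\ge2\Lambda_0$. Either $w=1$, or $\Lambda<2\Lambda_0$ and $w/\tau\le2\Lambda_0/C_0$. In both cases $\Lambda\le n$, $w\le\tau$, and no node moves more than $\Delta=(2\Lambda_0/C_0)^{\alpha\wedge1}$ within a block. Let $\bX$, with rows $\bx_j^\top$, be the position matrix at the start of the block. Let $\bX_S$ and $\bX_{S'}$ be $\bX$ with the rows outside the indicated set replaced by zero.

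The matrices $\bX_S^\top\bX_S$ and $\bX_{S'}^\top\bX_{S'}$ have mean at least $(\kappa n/2-1)\bI_d$, and their expected squared Frobenius deviations are at most $n$. By Chebyshev's inequality, with probability at least $1-C/n$,
\begin{equation}\label{eq:halves}
\sigma_d(\bX_S)\wedge\sigma_d(\bX_{S'})\ge\sqrt{\kappa n}/2 .
\end{equation}

Given the labels, the graph in Step 1(b) has independent edges before deletion. Their probabilities $P_{ij}=1-\prod_t(1-\rho\bx_{it}^\top\bx_{jt})$ are at most $w\rho=\Lambda/n$. They also satisfy
\[
|P_{ij}-w\rho\,\bx_i^\top\bx_j|\le2\Delta w\rho+1\{w>1\}(w\rho)^2/2\le(\Lambda/n)(2\Delta+\Lambda_0/n).
\]
Each degree exceeds $2\Lambda$ with probability at most $e^{-\Lambda/3}$. By Markov's inequality, at most $n/\Lambda$ degrees do so, except with probability $\Lambda e^{-\Lambda/3}\le C/\Lambda$. Lemma~\ref{lem:llv} now gives, with probability at least $1-C/\Lambda$,
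\begin{equation}\label{eq:spectral}
\|\bA/\Lambda-\bX_{S'}\bX_S^\top/n\|\le\zeta:=C\Lambda_0^{-1/2}+2\Delta+\Lambda_0/n .
\end{equation}
Choosing $\Lambda_0$ and then $C_0,n_0$ large makes $\zeta$ and $\Delta$ as small as we wish. In particular, we take $\Delta\le\eta/2$.

Assume (\ref{eq:halves}) and (\ref{eq:spectral}) with $\zeta\le\kappa/8$. Then $\sigma_d(\bA/\Lambda)\ge\kappa/8$, so $\bU$ equals $\bA/\Lambda$ times a matrix of norm at most $8/\kappa$. Let $\mathbf Q$ project onto the column space of $\bX_{S'}$. It follows that $\|(\bI-\mathbf Q)\bU\|\le8\zeta/\kappa$. The rows of $\mathbf Q$ have norm at most $1/\sigma_d(\bX_{S'})\le2/\sqrt{\kappa n}$, so the columns of $\mathbf Q\bU$ lie in the clipping box. Clipping is the projection onto that box, and hence it moves each column of $\bU$ by at most $8\zeta/\kappa$. For small $\zeta$, we conclude that
\[
\sigma_d(\tilde\bU^\top\bX_{S'}/\sqrt n)\ge(1-8\zeta/\kappa)\sqrt\kappa/2-8\sqrt d\,\zeta/\kappa\ge\sqrt\kappa/4 .
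\]

Set $\bZ=\tilde\bU^\top\bX_{S'}/(2d\sqrt n)$. Given $S$ and the networks, $\tilde\bU$ is fixed, and the labels on $S'$ are independent and uniform on $\{1,\dots,2d\}$. Thus $\bu_a^\top\bX$ and $\bv_a^\top\bX$ have mean $\bZ_a$ and expected squared deviation at most $1/n$. All $2d$ deviations are at most $\eta/2$, except with probability $8d/(\eta^2n)$. By (\ref{eq:norms}), replacing $\bX$ with $\bX_t$ adds at most $\Delta\le\eta/2$. The total failure probability is at most $C/(\eta^2\Lambda)$ with $C$ free of $\Lambda_0$. This is at most $\eta$ for large $\Lambda_0$.
\end{proof}

\subsection{Bias and Variance}

In this subsection, $\nu\tau\ge C_0$ and $(h,\delta)$ is admissible. A Taylor expansion of $\theta_t$ at $m$ gives a vector $\bp^*$ with
\begin{equation}\label{eq:taylor}
|\theta_t-\bphi_t^\top\bp^*|\lesssim(h/T)^\beta\le1\qquad(m-h<t\le m+k).
\end{equation}
Define the bin residuals $R_I=\delta^{-1}\sum_{t\in I}(N_t-D_t\bphi_t^\top\bp^*)$, and let $\xi_I=R_I-\E_\cG R_I$. They are independent given $\cG$. When $\hat\bJ$ is invertible,
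\begin{equation}\label{eq:linear}
\hat\bp-\bp^*=\hat\bJ^{-1}q^{-1}\textstyle\sum_I\bpsi_IR_I .
\end{equation}

\begin{lemma}\label{lem:moments}
For every bin, whether or not its block is good,
\[
|\E_\cG R_I|\lesssim B,\qquad\E_\cG\xi_I^2\lesssim\lambda+\lambda^2,\qquad\E_\cG\xi_I^4\lesssim\lambda^2+\lambda^6 .
\]
Also $\E_\cG D_t=\omega_t=O(1)$ and $\Var_\cG D_t\lesssim\lambda/n$.
\end{lemma}
\begin{proof}
The entries of $\hat\bM_t$ are conditionally independent, so $\E_\cG D_t=\omega_t$ and $\E_\cG N_t=(\Pi\theta)_t\omega_t-\det\hat\bmu_t$. Since $\Pi$ preserves $\bphi_t^\top\bp^*$,
\begin{equation}\label{eq:biassplit}
\E_\cG R_I=\frac1\delta\sum_{t\in I}\omega_t\{\Pi(\theta-\bphi^\top\bp^*)\}_t-\frac1\delta\sum_{t\in I}\det\hat\bmu_t .
\end{equation}
By (\ref{eq:norms}) and the properties of H\"older norms, each entry of $\bmu_t$ and of its cofactor matrix $\cof\bmu_t$ has the form $f(t/\tau)$ on the bin, with $\|f\|_\alpha\lesssim1$. Thus $\hat\bmu_t$ and $\omega_t$ are bounded, and the first term of (\ref{eq:biassplit}) is $O\{(h/T)^\beta\}$ by (\ref{eq:taylor}).

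Put $\Delta_\delta=1\{\delta>1\}(\delta/\tau)^\alpha\le1$. Lemma~\ref{lem:poly} gives $\hat\bmu_t-\bmu_t=O(\Delta_\delta)$. Because $\det\bmu_t=0$,
\[
\det\hat\bmu_t=\langle\cof\bmu_t,\hat\bmu_t-\bmu_t\rangle+O(\Delta_\delta^2),
\]
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. As $\mathrm{Id}-\Pi$ is an orthogonal projection, a second use of Lemma~\ref{lem:poly} yields
\[
\sum_{t\in I}\langle\cof\bmu_t,\hat\bmu_t-\bmu_t\rangle
=-\sum_{t\in I}\big\langle\{(\mathrm{Id}-\Pi)\cof\bmu\}_t,\{(\mathrm{Id}-\Pi)\bmu\}_t\big\rangle=O(\delta\Delta_\delta^2).
\]
This proves the bias bound.

Next, $\hat\bM_t[a,b]$ is a linear combination of independent Bernoulli variables, with variance at most $C\|\bu_a\|^2\|\bv_b\|^2/(\rho\delta)$. By (\ref{eq:norms}), its variance and its largest coefficient are both $O(\lambda)$ for a border entry, and both $O(\lambda/n)$ for an interior entry. Such a sum, with variance $v$ and coefficients bounded by $b$, has fourth central moment at most $3v^2+b^2v$. This is $O(\lambda^2+\lambda^3)$ on the border and $O(\lambda^2/n^2)$ in the interior.

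Each monomial of $D_t$ is a product of $d$ distinct interior entries. Each monomial of $N_t$ is a product of two border entries and $d-1$ interior entries, all distinct. Write each entry as its bounded mean plus a centered variable. Then $N_t-\E_\cG N_t$ is a sum of boundedly many terms. Each term is a bounded coefficient times a nonempty product of independent centered entries, at most two of them on the border. Since $\lambda/n\le1\wedge\lambda$, its second and fourth moments are $O(\lambda+\lambda^2)$ and $O(\lambda^2+\lambda^6)$. For $D_t-\omega_t$, the same argument gives $O(\lambda/n)$ and $O(\lambda^2/n^2)$. Minkowski's inequality over $t\in I$ completes the proof.
\end{proof}

Let $\bJ=\E_\cG\hat\bJ$, and let $\mathcal E\in\cG$ be the event that at most a fraction $2\eta$ of the blocks are not good.

\begin{lemma}\label{lem:risk}
We have $\PP(\mathcal E^c)\lesssim V$ and $\E\|\hat\bJ-\bJ\|^2\lesssim V$. On $\mathcal E$, all singular values of $\bJ$ are of order one. Moreover, $\E(\hat\theta-\theta_{m+k})^2\lesssim B^2+V$.
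\end{lemma}
\begin{proof}
By Lemma~\ref{lem:good}, the fraction of blocks that are not good has mean at most $\eta$ and variance at most $(w/h)(C/\Lambda)=C/(\nu h)$. Chebyshev's inequality gives the first claim. Independence across bins and Lemma~\ref{lem:moments} give $\E\|\hat\bJ-\bJ\|^2\lesssim\lambda/(nq)\le V$.

On a good block, the interior of $\bmu_t$ is $\bZ\bZ^\top+O(\eta)$. The same holds for $\hat\bmu_t$, since $\Pi$ is bounded and preserves constants. Hence $\omega_t\ge c$ there, for small $\eta$. We also have $\omega_t=O(1)$ everywhere and $\|\bpsi_I-\bphi_t\|\lesssim\delta/h\le1/C_1$ for $t\in I$. On $\mathcal E$, Lemma~\ref{lem:poly} shows that every unit vector $\bz$ satisfies
\[
\bz^\top\bJ\bz\ge\frac1h\sum_t\omega_t(\bz^\top\bphi_t)^2-O(1/C_1)\ge c-O(\eta)-O(1/C_1).
\]
This is bounded below for small $\eta$ and large $C_1$, and $\|\bJ\|\lesssim1$ always.

It follows that $\hat\bJ$ is invertible with $\|\hat\bJ^{-1}\|\lesssim1$ outside an event of probability $O(V)$. On that exceptional event, the clipped forecast errs by at most one. Otherwise (\ref{eq:taylor}), (\ref{eq:linear}), and $k\le h$ bound the error by $C\|q^{-1}\sum_I\bpsi_IR_I\|+CB$. By Lemma~\ref{lem:moments}, this has second moment $O(B^2+V)$.
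\end{proof}

\subsection{Least Favorable Priors}

Say that two priors on the latent positions are \emph{$\eps$-confounded} if $\theta_{m+k}$ is constant under each, the two values differ by at least $c\eps$, and the induced laws of $\bY_{1:m}$ are within total variation distance $1/4$. A forecast cannot be strictly within $c\eps/2$ of both values. Hence, under one of the two priors,
\begin{equation}\label{eq:lecam}
\PP(|\hat\theta-\theta_{m+k}|\ge c\eps/2)\ge3/8 .
\end{equation}

Both constructions use the following objects. Let $\be_1,\dots,\be_d$ be an orthonormal basis with $\be_1=d^{-1/2}(1,\dots,1)^\top$, and let $\bo=\be_1/2$. The ball $\mathcal B$ of radius $1/(8\sqrt d)$ about $\bo$ lies in $\mathcal X$, and inner products of its points lie in $[1/10,1/2]$. Fix a smooth function $\chi:\R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{l\in\mathbb Z}\chi(z-l)^2=1$. Then $\chi(0)=1$.

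To check smoothness, suppose that $\sup\|f^{(j)}\|\le a\ell^{-j}$ for $0\le j\le\lceil s\rceil$, where $\ell\le u$. Then $\|f(u\,\cdot)\|_s\le2a(u/\ell)^s$, because $2\wedge x\le2x^\gamma$ for $0<\gamma\le1$. Points of $\mathcal B$ have norm at most $5/8$, so
\begin{equation}\label{eq:scaling}
\bx\in\mathcal B\ \text{ and }\ a\le(\ell/u)^s/8\quad\Longrightarrow\quad\{\bx+f(t)\}_t\in\cH(s,u).
\end{equation}
Below, $\eta_0\le1/(16\sqrt d)$ is a small constant depending on $(d,\alpha)$, and $c_0$ is a small constant chosen last. The lengths $h$ and $\delta$ are now real numbers.

\begin{lemma}\label{lem:perc}
Let $\eps=1\wedge\max\{(k/T)^\beta,\eorc\}$. There are two $\eps$-confounded priors on $\cP(T,\tau)$. If $\nu\tau\le1/6$, the same holds with $\eiso$ in place of $\eorc$.
\end{lemma}
\begin{proof}
\emph{Construction.} Split the crowd into $d+1$ groups of nearly equal size. Of these, $d-1$ stand still, at $\bo$ and at $\bo+\eta_0\be_a$ for $3\le a\le d$. The other two are the even and odd groups. A node $j$ in the even group follows
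\[
\bx_{jt}=\bo+\eta_0\sum_{l\text{ even}}s_{jl}\,\chi(t/\tau-l)\,\be_2,
\]
where the $s_{jl}$ are independent uniform signs. The odd group uses odd $l$. With $h=T\eps^{1/\beta}$, the prior indexed by $\iota\in\{-1,1\}$ sets
\[
\bx_{1t}=\bo+\iota c_0\eps\,\chi\{(t-m-k)/h\}\,\be_2,\qquad\bx_{2t}=\bo+\eta_0\be_2 .
\]
Then $\theta_{m+k}=1/4+\iota c_0\eta_0\eps$. All positions lie in $\mathcal B$, and (\ref{eq:scaling}) gives the required smoothness. At each time, all nodes in one of the two moving groups have an $\be_2$-coordinate of magnitude at least $\eta_0/\sqrt2$. One node from that group and one from each static group form a $d\times d$ matrix whose smallest singular value is bounded below. There are $\lfloor(n-2)/(d+1)\rfloor$ disjoint such sets of nodes. Hence $\sigma_d(\bX_t)^2\ge\kappa_0n$ for every choice of signs, with $\kappa_0$ depending only on $(d,\alpha)$.

If $h\le k$, the two priors give the same law of $\bY_{1:m}$. Otherwise $\eps>(k/T)^\beta$. In the first case of the lemma this implies $\eps\le\eorc$, that is, $\nu h\eps^2\le1$. In the second it implies $\rho h\eps^2\le1$. Call a time $t\le m$ \emph{active} if $\bx_{1t}\ne\bo$. There are at most $h$ active times.

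\emph{Comparison of the laws.} Generate the networks in two stages. First declare each triple $(i,j,t)$ with $i<j$ \emph{open}, independently with probability $\rho$. Then place an edge on each open triple with probability $\bx_{it}^\top\bx_{jt}$. For a moving node $j$, assign time $t$ to the unique \emph{site} $(j,l)$ such that $l$ has the parity of the node's group and $l-1\le t/\tau<l+1$. A site covers at most $3\tau$ times, and its sign determines the node's position at those times.

Form a graph whose vertices are the sites and node $2$. Each open triple between two moving nodes, or between a moving node and node $2$, joins the corresponding vertices. Let $\mathcal K$ be the component of node $2$. Define $\tilde s_v=s_v$ for sites $v\in\mathcal K$, and $\tilde s_v=\iota s_v$ for the other sites. Under either prior, the $\tilde s_v$ are independent uniform signs, independent of the open triples.

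Condition on the open triples and on $\tilde s$. An open triple between two moving nodes joins sites that are both inside or both outside $\mathcal K$, so $s_vs_{v'}=\tilde s_v\tilde s_{v'}$. An open triple between node $2$ and a site $v$ has $s_v=\tilde s_v$. An open triple between node $1$ and a site $v\notin\mathcal K$ depends on the signs only through $\iota s_v=\tilde s_v$. Triples involving a static crowd node depend on no signs. Thus the conditional edge probabilities depend on $\iota$ only at open triples that join node $1$ to $\mathcal K$ at an active time. Let $L$ be the number of these triples. Each contributes $O(c_0^2\eps^2)$ to the Kullback--Leibler divergence. By the chain rule and data processing, the divergence between the two laws of $\bY_{1:m}$ is at most $Cc_0^2\eps^2\,\E L$.

We always have $\E L\le\nu h$. Now suppose $\nu\tau\le1/6$. There are at most $3\tau(3\tau n)^j$ self-avoiding paths of $j+1$ triples from a given site $v$ to node $2$. Each is open with probability $\rho^{j+1}$, so
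\[
\PP(v\in\mathcal K)\le3\tau\rho\sum_{j\ge0}(3\nu\tau)^j\le6\tau\rho .
\]
The triples at node $1$ are open independently of $\mathcal K$. Hence $\E L\le h(\rho+6\nu\tau\rho)\le2\rho h$. In both cases the divergence is $O(c_0^2)$, and Pinsker's inequality finishes the proof.
\end{proof}

The next lemma makes the rotation argument of Section~\ref{sec:background} precise. We use the fact that $\erot$ is the unique positive solution of
\begin{equation}\label{eq:rot}
\nu^2\,T\eps^{1/\beta}\max\{1,\tau\eps^{1/(2\alpha)}\}\,\eps^2=1,
\end{equation}
whose left side increases in $\eps$.

\begin{lemma}\label{lem:rot}
Suppose $\nu\tau\ge1$ and $\erot>\eorc$. There are two $\erot$-confounded priors on $\cP(T,\tau)$ such that the crowd stands still under the first, and nodes $1$ and $2$ stand still under the second.
\end{lemma}
\begin{proof}
\emph{Construction.} Write $\eps=\erot$, which is at most one because $\nu^2T\tau\ge1$. Put $h=T\eps^{1/\beta}\le T$ and $\delta=\max\{1,\tau\eps^{1/(2\alpha)}\}\le\tau$. Then $\nu^2h\delta\eps^2=1$ and $\nu h\eps^2>1$, so $\delta<1/\nu<h$. Spread the crowd nearly evenly over the points $\bo$ and $\bo+\eta_0\be_a$ for $2\le a\le d$, and call these positions $\bz_j$. For independent uniform signs $s_l$, let
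\[
a_t=c_0\sqrt\eps\,\chi\{(t-m-k)/h\},\qquad y_t=a_t\sum_ls_l\,\chi(t/\delta-l).
\]
Let $\bW_t$ rotate the $(\be_1,\be_2)$-plane through the angle $2\arcsin y_t$ and fix its orthogonal complement. The two priors are
\begin{align*}
\text{first:}\quad&\bx_{1t}=\bx_{2t}=(1-2a_t^2)\bo,&&\bx_{jt}=\bz_j\quad(j\ge3);\\
\text{second:}\quad&\bx_{1t}=\bx_{2t}=\bo,&&\bx_{jt}=\bW_t\bz_j\quad(j\ge3).
\end{align*}
Their values of $\theta_{m+k}$ differ by at least $c_0^2\eps/2$. For $0\le i\le r$, the $i$-th derivatives in $t$ of $a_t^2$ and $\bW_t-\bI_d$ are $O(c_0^2\eps h^{-i})$ and $O(c_0\sqrt\eps\,\delta^{-i})$. Since $\eps=(h/T)^\beta$ and $\sqrt\eps\le(\delta/\tau)^\alpha$, (\ref{eq:scaling}) gives the required smoothness for small $c_0$. All positions lie in $\mathcal B$. The singular value condition holds as in Lemma~\ref{lem:perc}, because rotations preserve it.

\emph{Comparison of the laws.} For a triple $e=(i,j,t)$, let $p_e$ and $p_e+\Delta_e(s)$ be its edge probabilities under the first and second priors. Note that $p_e(1-p_e)\asymp\rho$. Within the crowd, $\Delta_e=0$. For the pair itself, $|\Delta_e|\lesssim\rho c_0^2\eps$. Between the pair and the crowd, $|\Delta_e|\lesssim\rho c_0\sqrt\eps$ and $\E\Delta_e(s)=0$ exactly. Indeed, the cosine of the angle is $1-2y_t^2$, whose mean is $1-2a_t^2$, while the sine is odd in $y_t$ and has mean zero.

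Let $s'$ be an independent copy of $s$, and let $\mathcal D$ be the chi-square divergence of the second law from the first. Expanding the squared likelihood ratio gives
\[
1+\mathcal D=\E\prod_e\Big\{1+\frac{\Delta_e(s)\Delta_e(s')}{p_e(1-p_e)}\Big\}
\le\E\exp\Big\{\sum_e\frac{\Delta_e(s)\Delta_e(s')}{p_e(1-p_e)}\Big\}.
\]
At most $h$ consecutive observed times contribute. The triples $(1,2,t)$ add at most $Cc_0^4\rho h\eps^2\le Cc_0^4$ to the exponent, because $\rho\le\nu^2\le\nu^2\delta$ by (\ref{eq:standing}).

Let $G_l$ be the sum of the remaining terms over the times with $\lfloor t/\delta\rfloor=l$. It has mean zero, satisfies $|G_l|\lesssim c_0^2\nu\delta\eps$, and depends only on $s_l,s_{l+1},s'_l,s'_{l+1}$. At most $3h/\delta$ indices $l$ contribute. The $G_l$ with even $l$ are independent, as are those with odd $l$. The Cauchy--Schwarz inequality and Hoeffding's lemma give
\[
\E e^{\sum_lG_l}\le\big(\E e^{2\sum_{l\text{ even}}G_l}\ \E e^{2\sum_{l\text{ odd}}G_l}\big)^{1/2}
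\le\exp(Cc_0^4\nu^2h\delta\eps^2)=\exp(Cc_0^4).
\]
For small $c_0$, the total variation distance is at most $\sqrt{\mathcal D}/2\le1/4$.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The lower bounds follow from Lemmas~\ref{lem:perc} and \ref{lem:rot} and (\ref{eq:lecam}). For the upper bounds, we may assume that the claimed rate $\eps$ is below a small constant, since the forecast $0$ errs by at most one.

For part (a), choose $(h,\delta)$ by (\ref{eq:tuning}). We have $T\eps^{1/\beta}\ge k\ge1$, and $\eps\ge\eorc$ gives $T\eps^{1/\beta}\ge1/(\nu\eps^2)\ge2\Lambda_0/\nu$. Since $w=1$ or $w<2\Lambda_0/\nu$, it follows that $h\ge\max(k,C_1w)$. Also $h\le2C_1T\eps^{1/\beta}\le T$. Thus $(h,\delta)$ is admissible, $B\lesssim\eps$, and $1/(\nu h)\le\eps^2$. If $\delta=w$, then $\nu\delta\ge1$, and the second term of $V$ is at most the first. Otherwise $\delta\ge\max\{1,\tau\eps^{1/(2\alpha)}\}/2$, and (\ref{eq:rot}) with $\eps\ge\erot$ gives $1/(\nu^2h\delta)\le2\eps^2$. Lemma~\ref{lem:risk} now proves part (a).

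For part (b), fit a polynomial of degree less than $r$ to the last $h=\lceil rT\eps^{1/\beta}\rceil$ values of $Y_{12,t}/\rho$ by least squares, and evaluate it at $m+k$. Here $\max(k,r)\le h\le T$. By Lemma~\ref{lem:poly} and the expansion (\ref{eq:taylor}), the bias is $O\{(h/T)^\beta\}=O(\eps)$. The variance is $O\{1/(\rho h)\}$, which is $O(\eps^2)$ because $\eps\ge\eiso$.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}

We first show that the variance bound in Lemma~\ref{lem:moments} is sharp.

\begin{lemma}\label{lem:varlower}
Under the conditions of Theorem~\ref{thm:clt}, $\E_\cG\xi_I^2\gtrsim\lambda+\lambda^2$ for every bin in a good block.
\end{lemma}
\begin{proof}
Given $\cG$, $\xi_I$ is a multilinear polynomial in the independent centered variables $\bar\bM_t[a,b]=\bM_t[a,b]-\bmu_t[a,b]$. Distinct monomials are orthogonal, so we may bound the variance below by keeping only some of them. On a good block, $\|\bv_b\|\ge\|\bv_b^\top\bX_t\|/\sqrt n\gtrsim n^{-1/2}$ for $b\ge1$. Hence $\Var_\cG\bM_t[0,b]\ge\kappa\|\bv_b\|^2/(2\rho)\gtrsim1/\nu$, and likewise for $\bM_t[a,0]$.

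Let $\hat{\mathbf G}_t$ be the interior of $\hat\bM_t$. Expanding the determinant gives
\[
N_t=\sum_{a,b\ge1}\hat\bM_t[0,b]\,(\adj\hat{\mathbf G}_t)_{ba}\,\hat\bM_t[a,0].
\]
Put $\mathbf H_t=\E_\cG\adj\hat{\mathbf G}_t$ and $\mathbf f_t=(\hat\bmu_t[a,0])_{a\ge1}$. Let $\bx_2$ be the position of node $2$ at the start of the block, so that $\|\bx_2\|\ge\kappa$. By goodness and Lemma~\ref{lem:good},
\[
\mathbf H_t=\adj(\bZ\bZ^\top)+O(\eta),\qquad\mathbf f_t=\bZ\bx_2+O(\eta).
\]
The matrix $\adj(\bZ\bZ^\top)$ is positive definite, with eigenvalues bounded below.

The coefficient of $\bar\bM_{t'}[0,b]$ in $\xi_I$ is $\delta^{-1}\sum_t\Pi_{tt'}(\mathbf H_t\mathbf f_t)_b$. The rows of $\Pi$ sum to one, so these $\delta$ coefficients add up to $\{\adj(\bZ\bZ^\top)\bZ\bx_2\}_b+O(\eta)$. For small $\eta$ and some $b$, this is bounded away from zero. Their squares then add up to at least $c/\delta$, which contributes $c/(\nu\delta)=c\lambda$ to the variance.

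Similarly, the coefficient of $\bar\bM_{t'}[0,1]\bar\bM_{t''}[1,0]$ is $\delta^{-1}\sum_t\Pi_{tt'}\Pi_{tt''}(\mathbf H_t)_{11}$. These $\delta^2$ coefficients add up to $\delta^{-1}\sum_t(\mathbf H_t)_{11}\ge c$. Their squares add up to at least $c/\delta^2$, which contributes $c\lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Lemma~\ref{lem:risk}, $\PP(\mathcal E)\to1$, so we work on $\mathcal E$. Put $\bell^\top=\bphi_{m+k}^\top\bJ^{-1}$ and $\hat\bell^\top=\bphi_{m+k}^\top\hat\bJ^{-1}$. Then $\|\bell\|\asymp1$ and $\hat\bell-\bell=o_P(1)$. Equations (\ref{eq:taylor}) and (\ref{eq:linear}), Lemma~\ref{lem:moments}, and $B=o(\sqrt V)$ give $\|\hat\bp-\bp^*\|=O_P(\sqrt V)$ and
\[
\tilde\theta-\theta_{m+k}=\sum_IL_I+o_P(\sqrt V),\qquad L_I=q^{-1}(\bell^\top\bpsi_I)\xi_I .
\]
Given $\cG$, the $L_I$ are independent and centered. Let $\se^2=\sum_I\E_\cG L_I^2$. By Lemma~\ref{lem:poly}, the sum of $q^{-1}(\bell^\top\bpsi_I)^2$ over the bins in good blocks is at least $\{c-O(\eta)-O(\delta/h)\}\|\bell\|^2$. Lemmas~\ref{lem:moments} and \ref{lem:varlower} therefore give $\se^2\asymp V$. Moreover,
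\begin{equation}\label{eq:lyap}
\frac{\sum_I\E_\cG L_I^4}{\se^4}\lesssim\frac{\lambda^2+\lambda^6}{q(\lambda+\lambda^2)^2}\le\frac{1+\lambda^2}q\le\frac1q+V\longrightarrow0,
\end{equation}
uniformly on $\mathcal E$. Lyapunov's theorem, applied conditionally, shows that $\sum_IL_I/\se$ converges in law to $N(0,1)$. Chebyshev's inequality and (\ref{eq:lyap}) also give $\sum_IL_I^2/\se^2\to1$ in probability.

Now $\widehat\se^{\,2}=q^{-2}\sum_I(\hat\bell^\top\bpsi_I)^2\hat R_I^2$, where
\[
\hat R_I=\xi_I+\E_\cG R_I-\delta^{-1}\sum_{t\in I}D_t\bphi_t^\top(\hat\bp-\bp^*).
\]
Since $\E D_t^2\lesssim1$, we have $q^{-2}\sum_I(\hat R_I-\xi_I)^2=O_P\{(B^2+V)/q\}=o_P(V)$. We also have $q^{-2}\sum_I\xi_I^2=O_P(V)$. The triangle inequality in $\R^q$ gives $\widehat\se=(\sum_IL_I^2)^{1/2}+o_P(\sqrt V)$. Hence $\widehat\se/\se\to1$ in probability, which proves the first assertion.

For the second, write $\eps=\eps(T,\tau)$, which eventually equals $\max(\eorc,\erot)$. Let $K\to\infty$ so slowly that $(k/T)^\beta=o(\eps/K)$ and $K^{1/\beta+1/(2\alpha)}\le g^2\wedge\eps^{-1}$. Use (\ref{eq:tuning}) with $\eps/K$ in place of $\eps$, so that $B\lesssim\eps/K$. This shrinks $h$ and $\delta$ by factors of at most $O(K^{1/\beta})$ and $O(K^{1/(2\alpha)})$. The proof of Theorem~\ref{thm:rate} then gives $V\lesssim(g^2\eps^2)\wedge\eps\to0$. On the other hand, $V\gtrsim\eps^2$. This follows from the first term of $V$ if $\eps=\eorc$, and from the second term and (\ref{eq:rot}) if $\eps=\erot$. Thus $B^2/V\to0$. Finally, $h/k\to\infty$ and $\nu h\ge1/V\to\infty$, so $h/w\to\infty$, while $h/T\to0$. Hence $(h,\delta)$ is eventually admissible and $h/\delta\to\infty$.
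\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}

\begin{proof}
For part (a), assume without loss of generality that $T\le T'$. Evaluate $\eorc$ and $\erot$ at $(T,\tau\wedge\tau')$. Lemma~\ref{lem:perc} and (\ref{eq:lecam}) give $g(T,\tau)\gtrsim1\wedge\max\{(k/T)^\beta,\eorc\}$. This suffices unless $\erot>\eorc$. In that case, apply Lemma~\ref{lem:rot} at $(T,\tau\wedge\tau')$. The first prior has a static crowd, so it is supported on $\cP(T,\tau)$. The second has a static pair, so it is supported on whichever of $\cP(T,\tau)$ and $\cP(T',\tau')$ has the smaller crowd time scale. By (\ref{eq:lecam}), $\max\{g(T,\tau),g(T',\tau')\}\gtrsim\erot$.

For part (b), we intersect confidence intervals, as in the version of Lepski's method due to Goldenshluger and Nemirovski (1997). For $l\ge0$, let $\cS_l=\{(T,\tau)\in\cS:g(T,\tau)\le2^{-l}\}$. These sets decrease, $\cS_0=\cS$, and only finitely many are nonempty. For each nonempty $\cS_l$, let $T_l$ and $\tau_l$ be its smallest first and second coordinates. Applying (\ref{eq:pairwise}) to two elements that attain these minima gives $\eps(T_l,\tau_l)\le2^{-l}$. Theorem~\ref{thm:rate}(a) then supplies a forecast $\hat\theta_l$ with root-mean-squared error at most $C2^{-l}$ on $\cP(T_l,\tau_l)$. This space contains $\cP(T,\tau)$ for every $(T,\tau)\in\cS_l$.

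Let $\mathcal I_l$ be the closed interval $\hat\theta_l\pm3C(l+1)2^{-l}$. Let $\hat l$ be the largest index for which $\mathcal I_0\cap\dots\cap\mathcal I_{\hat l}$ is nonempty, and forecast the midpoint of this intersection. Suppose the truth lies in $\cP(T,\tau)$, where $(T,\tau)\in\cS$ and $2^{-l-1}<g(T,\tau)\le2^{-l}$. By Chebyshev's inequality, $\mathcal I_0,\dots,\mathcal I_l$ all contain $\theta_{m+k}$, except with probability at most $\sum_{j\ge1}(3j)^{-2}<1/4$. When they do, $\hat l\ge l$, so the forecast and $\theta_{m+k}$ both lie in $\mathcal I_l$. The error is then at most $6C(l+1)2^{-l}\lesssim g(T,\tau)\log\{e/g(T,\tau)\}$.
\end{proof}

\end{document}
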